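# The Price of Private Gram Matrices in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for episodic linear Markov decision processes (MDPs) usually post a differentially private policy before each episode and then apply the billboard lemma. Sahu [2025] follows this route with Bernstein-type bonuses and Gaussian perturbation of Gram matrices. That paper states regret $\tilde O(d\sqrt{H^3K}+H^{15/4}d^{7/6}K^{1/2}/\epsilon)$ and suggests that data-adaptive noise could do better. We show where this route ends. Every learner that posts $(\epsilon,\delta)$-private policies, and is not told in advance which states occur, can be forced to incur regret
$$\tilde\Omega\big(\min\{dH^{5/2},\,d^{5/4}H^2\}/\epsilon\big).$$
The hard MDPs have two actions, the standard normalization and an almost deterministic optimal return. Without privacy their regret is $\tilde O(dH^2)$, so privacy costs a polynomial factor even at $\epsilon=1$. An algorithm with data-adaptive noise matches the bound on this family up to logarithms. Under pure privacy the lower bound rises to $\tilde\Omega(\min\{d^{3/2}H^3,d^2H^2\}/\epsilon)$.

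## 1 Introduction

When reinforcement learning personalizes a service, each episode is one person's data. Joint differential privacy (JDP) protects that person against everything shown to the other users. For linear MDPs, Luyo et al. [2021], Ngo et al. [2022] and Sahu [2025] pursue JDP in the same way. They perturb the Gram matrices and regression targets of value iteration, so that the policies themselves can be published.

Sahu [2025] adds variance weighting, inherited from LSVI-UCB$^{++}$ [He et al., 2023], and proposes adapting the noise to the sensitivity of the observed data. These two ideas suggest a target. If the optimal return has negligible variance, an ideal Bernstein analysis has no $\sqrt K$ term. There remain $dH$ parameters. With two actions, each should take about $1/\epsilon$ users to learn, and each user loses at most $H$. The target is therefore $dH^2/\epsilon$.

We prove that this target is out of reach. The law of total variance limits how much a trajectory reveals about *values*, summed over stages. It does not limit how much the trajectory reveals about *features*. A user can influence the Gram matrices of many stages, and a good sequence of policies must disclose much of their content.

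**Our contributions.**

- We prove the lower bound $\tilde\Omega(dH^2\min\{\sqrt H,d^{1/4}\}/\epsilon)$, whatever bonuses, noise or update schedule the learner uses. For $d\ge H^2$ the horizon exponent is $5/2$.
- We give a matching algorithm for the hard family. At constant horizon the rate is $d/\epsilon$, so the excess over $dH^2/\epsilon$ arises only with many stages.
- We prove a larger bound under pure privacy, and extend both bounds to all parameter norms between $\sqrt d$ and $d$.

The lower bounds concern learners that post their policies. We do not claim them for every JDP learner.

### 1.1 Related work

**Tabular MDPs.** Qiao and Wang [2023] obtain the privacy term $\tilde O(S^2AH^3/\epsilon)$. Vietri et al. [2020] state a lower bound $SAH\log(K)/\epsilon$. Luu [2026] shows that it fails under JDP with uniform constants, because hidden actions amplify privacy.

**Linear bandits and linear MDPs.** The closest regret lower bound we know is $\Omega(d/\epsilon)$ for two-action linear contextual bandits [He et al., 2022]. Chen et al. [2025] and Zhou [2026] obtain additive privacy terms for bandits by shaping the noise to the data, as our algorithm does. Asi et al. [2023] obtain $\tilde O(\log^{3/2}(N)/\epsilon)$ regret for $N$ experts when one expert is perfect. He and Zhou [2026] identify gaps in earlier analyses of private linear MDPs. We use none of those analyses.

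**Private estimation.** Accurate spectral estimation of a covariance needs about $d^{3/2}/\epsilon$ samples [Kamath et al., 2022; Narayanan, 2023]. These bounds do not apply directly, since a policy need not contain a covariance estimate. Moreover, an exact null space is cheap to release [Singhal and Steinke, 2021]. Aliakbarpour et al. [2024] separate billboard privacy from JDP in multitask learning.

**Techniques.** Lemma A.1 is a form of the score attack [Cai et al., 2023], which descends from fingerprinting [Bun et al., 2014]. Spreading a secret over many scales follows Tardos [2003]. Aras et al. [2019] pass from Fisher information to mutual information by a log-Sobolev inequality. The entropy chaining in (3) appears in LaRacuente [2022], and our Markov chain resembles the thermostatted Kac model [Bonetto et al., 2014]. The algorithm combines tree aggregation [Dwork et al., 2010] with a perceptron in a growing metric [Cesa-Bianchi et al., 2005].

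## 2 Problem Setup

**Markov Decision Process.** There are $K$ episodes of $H$ stages, with rewards in $[0,1]$. The initial states $s_1^k$ are fixed in advance. If policy $\pi_k$ is used in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big].$$

**Linear MDP** [Jin et al., 2020]. A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ is known. Let $\mathcal S_h\subseteq\mathcal S$ be the states that can occur at stage $h$. For $s\in\mathcal S_h$,
$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle.$$
The MDP has *norm at most $B$* if $\|\theta_h\|\le B$ and $\||\mu_h|(\mathcal S)\|\le B$, where $|\mu_h|$ is the coordinatewise total variation. The standard normalization is $B=\sqrt d$.

The learner is not told the sets $\mathcal S_h$. Sahu [2025] writes the linear identities for all states, but least-squares value iteration needs them only on $\mathcal S_h$ and uses no knowledge of these sets. This convention matters for our result; see Remark 3.3.

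Throughout, $c$ and $C$ are positive absolute constants that may change between uses.

### 2.1 Differential Privacy

A user is an arbitrary table giving the next state in $\mathcal S$ after each sequence of actions. A randomized output is $(\epsilon,\delta)$-DP if replacing one user changes its law $P$ to a law $P'$ with $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

**Definition 2.1 (Billboard learner).** An $(\epsilon,\delta)$-billboard learner posts $\pi_k$ before user $k$ arrives, and $(\pi_1,\dots,\pi_K)$ is $(\epsilon,\delta)$-DP. A policy may be randomized and may depend on the history within its episode.

Such learners are JDP by the billboard lemma [Hsu et al., 2014]. This is how Theorem 3.1 of Sahu [2025] is argued.

**Lemma 2.1** [Bun and Steinke, 2016]. Adding $N(0,\varsigma^2I)$ noise to a statistic of $\ell_2$-sensitivity $u$ is $u^2/(2\varsigma^2)$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

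## 3 Main results

**Graded MDPs.** In our family a user faces a series of binary choices, at most one of which is graded. Let $d\ge16$, $H\ge4$, $p\in[d^{-1/2},1]$ and $\eta\in(0,1/2]$. Put $T=\lfloor H/2\rfloor-1$, and call $2,\dots,T+1$ the *test stages*.

The actions are $\pm1$. The states are:

- absorbing states $\mathsf{win}$ and $\mathsf{lose}$;
- waiting states $(j,\bot)$, where $1\le j\le d/8$;
- test states $(j,x)$, where the *context* $x$ lies in the unit ball of $\mathbb R^{\lfloor d/2\rfloor}$.

Their features are $e_{\mathsf{win}}$, $e_{\mathsf{lose}}$, $e_j$ and $(e'_j+ax)/\sqrt2$, respectively. The named vectors are distinct basis vectors outside the context coordinates.

An MDP in $\mathfrak G(p,\eta)$ has, for each test stage $h$, a vector $\vartheta_h$ with $\|\vartheta_h\|\le d/2$ and laws $\nu_{h,j}$ on the states $(j,\cdot)$. Every context in their supports satisfies
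$$1-\eta\le|\langle x,\vartheta_h\rangle|\le1.$$
Let $\nu_{T+2,j}$ be the point mass at $\mathsf{win}$.

Episodes start in waiting states. From $(j,\bot)$ at stage $h$, the next state has law $\nu_{h+1,j}$. From $(j,x)$ it has the same law with probability $1-p$. With probability $p$ the test is *graded*: the user moves to $\mathsf{win}$ with probability $(1+a\langle x,\vartheta_h\rangle)/2$, and to $\mathsf{lose}$ otherwise. The only reward is $1$ in $\mathsf{win}$ at each of the last $\lceil H/2\rceil$ stages.

This is a linear MDP. The coordinates $e_{\mathsf{win}},e_{\mathsf{lose}},e_j$ of $\mu_h$ are probability measures. The coordinate $e'_j$ is $\sqrt2$ times a probability measure, and the context block is $p\vartheta_h(\delta_{\mathsf{win}}-\delta_{\mathsf{lose}})/\sqrt2$. Hence
$$\||\mu_h|(\mathcal S)\|^2\le2+3d/8+p^2d^2/2\le p^2d^2.$$
The norm is at most $pd$, so **$p=d^{-1/2}$ gives the standard normalization**. The optimal policy earns the maximum return with probability at least $1-\eta$.

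Define
$$m=\min\{H,1/p\},\qquad\Phi=d^{3/2}H^2p\sqrt m.$$
For $p=d^{-1/2}$ we have $\Phi=\min\{dH^{5/2},d^{5/4}H^2\}$.

**Theorem 3.1 (Lower bound).** Let $\epsilon\in(0,1]$ and $L=\lceil C_0\log(dH/(\epsilon\eta))\rceil$, where $C_0$ is a large absolute constant. Assume $d\ge L^9$. For every $(\epsilon,\delta)$-billboard learner there are an MDP in $\mathfrak G(p,\eta)$ and a sequence of initial states for which the following holds.

(a) If $\delta\le(\epsilon/(dH))^4$ and $K\ge d^{3/2}H/\epsilon$, then $\mathbb E\,\mathrm{Regret}(K)\ge c\,\Phi/(\epsilon L^5)$.

(b) If $\delta=0$ and $K\ge d^2H/\epsilon$, then $\mathbb E\,\mathrm{Regret}(K)\ge c\,d^2H^2pm/(\epsilon L^2)$.

*Proof.* The full proof is in Appendices A–C. Contexts come from a hidden covariance whose spectrum decays gradually to a tiny level. Appendix A shows that $n$ users can privately disclose only $\tilde O(n^2\epsilon^2m/(dH)+H)$ nats about these covariances. Appendix B shows that accurate policies disclose $\tilde\Omega(d^2H)$ nats. So the learner remains inaccurate for about $d^{3/2}H/(\epsilon\sqrt m)$ episodes, each costing $\Omega(Hpm)$. ∎

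**A matching algorithm.** Let $\iota=\lceil C_0\log(dHK/\delta)\rceil$, and set
$$\bar m=\lceil\iota m\rceil,\quad\Theta=241d\iota^3,\quad\varsigma_1=(\Theta\iota)^{-1/2},\quad\varsigma_2=\frac{16\iota}{\epsilon},\quad N=\frac{16\iota\sqrt{\bar m}}{\varsigma_1\epsilon}.$$
*GOE noise* means $\varsigma_1(G+G^\top)/2$, where $G$ has independent standard Gaussian entries. Each trajectory is read only through its first grade or its $\bar m$-th test, whichever comes first.

**Algorithm 1** (one copy per test stage). Start with $\Lambda=d^{-2}I$ and $\hat S=0$. In episode $k$:

1. Post the rule $a=\operatorname{sign}(x^\top\Lambda^{-1}\hat S)$ for test states, and $a=1$ elsewhere.
2. Set $u_k=g_k=0$. Suppose a test $x$ is read at this stage. If $\|x\|_{\Lambda^{-1}}>1$, call it *novel* and set $u_k=x/\|x\|_{\Lambda^{-1}}$. Otherwise, if the user lost at this test, set $g_k=-ax$.
3. For each dyadic interval $J$ ending at $k$, in order of increasing length:
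   - Release $\hat g_J=\sum_{i\in J}g_i+\Lambda^{1/2}\zeta_J$, where $\zeta_J\sim N(0,\varsigma_2^2I)$.
   - Form $\Sigma=N^{-1}\sum_{i\in J}\Lambda^{-1/2}u_iu_i^\top\Lambda^{-1/2}$. Release $\Sigma'=\Sigma+Z'$ and $\Sigma''=\Sigma+Z''$ with independent GOE noise.
   - Let $P$ project onto the eigenvectors of $\Sigma'$ with eigenvalue above $1/2$. Add $\Lambda^{1/2}\Sigma''P\Sigma''\Lambda^{1/2}$ to $\Lambda$.
4. Let $\hat S$ be the sum of the $\hat g_J$ over the dyadic decomposition of $[k]$.

**Theorem 3.2 (Upper bound).** For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1 is an $(\epsilon,\delta)$-billboard learner. On $\mathfrak G(p,\eta)$,
$$\mathbb E\,\mathrm{Regret}(K)\le C\iota^6\,\Phi/\epsilon+C\eta HK.$$

*Proof.* The full proof is in Appendix D. Each stage sees $\tilde O(d^{3/2}\sqrt m/\epsilon)$ novel tests, each costing at most $pH$ in expectation. It loses $\tilde O(d/\epsilon)$ further users, apart from losses due to $\eta$. ∎

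Take $\eta=1/K$ and an inverse-polynomial $\delta$ in the range of Theorem 3.1(a). The minimax billboard regret on $\mathfrak G(p,\eta)$ is then $\Phi/\epsilon$ up to logarithms.

**Remark 3.3.** For $\eta=1/K$, the same family admits regret $\tilde O(dH^2)$ without privacy. It admits private regret $\tilde O(dH^2/\epsilon)$ if the sets $\mathcal S_h$ are public. Both facts are proved in Appendix D. Thus the excess in Theorem 3.1 is the price of learning the feature geometry privately, which is the task the Gram matrices perform.

## 4 Conclusions and future works

Variance weighting and adaptive noise cannot bring the privacy term of a billboard learner down to $dH^2/\epsilon$, even with two actions and negligible variance. On graded MDPs with the standard normalization, the rate is $\min\{dH^{5/2},d^{5/4}H^2\}/\epsilon$.

Two questions remain. Our upper bound covers only graded MDPs, so the privacy term for general linear MDPs, especially with many actions, may be larger. Also, a JDP learner that reveals only actions might avoid our lower bound.

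## References

- M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: modeling and separations. arXiv:2412.12374, 2024.
- E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. arXiv:2302.14154, 2023.
- F. Bonetto, M. Loss, R. Vaidyanathan. The Kac model coupled to a thermostat. J. Stat. Phys., 2014.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
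- N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. SIAM J. Comput., 2005.
- F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
- J. He, J. Zhang, R. Zhang. A reduction from linear contextual bandit lower bounds to estimation lower bounds. ICML, 2022.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- Y. He, X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.
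- J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. arXiv:2205.08532, 2022.
- N. LaRacuente. Quasi-factorization and multiplicative comparison of subalgebra-relative entropy. J. Math. Phys., 2022.
- C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592, 2026.
- P. Luyo, E. Garcelon, A. Lazaric, M. Pirotta. Differentially private exploration in reinforcement learning with linear representation. arXiv:2112.01585, 2021.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
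- D. Ngo, G. Vietri, Z. S. Wu. Improved regret for differentially private exploration in linear MDP. ICML, 2022.
- D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS, 2023.
- S. Sahu. Towards optimal differentially private regret bounds in linear MDPs. arXiv:2504.09339, 2025.
- V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS, 2021.
- G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.
- G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML, 2020.
- X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.

## A Information Upper Bound Proofs

Fix a small absolute constant $c_0$; the constant $C_0$ is chosen last. Set
$$b=\lfloor c_0d/L\rfloor,\quad r=Lb,\quad D=2r+b,\quad\tau=2^{-L/2},$$
$$\Delta=b^{-1/2}\operatorname{diag}(2^{-1/2}I_b,\,2^{-1}I_b,\dots,2^{-L/2}I_b).$$
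Then $\operatorname{tr}\Delta^2\le1$ and $b\ge c_0L^8/2$. We always take $n\le d^2H/\epsilon$, so $nD\le2^L$.

For each test stage draw an independent standard Gaussian matrix $W^h\in\mathbb R^{D\times r}$. Write $\gamma$ for its law and $\mathbf W=(W^h)_h$. A *record* contains, independently for each $h$ with probability $q=m/(2H)$, a sample
$$z=W^h\Delta\xi+\tau\zeta,\qquad\xi\sim N(0,I_r),\quad\zeta\sim N(0,I_D).\tag{1}$$

**Lemma A.1.** Let $X_1,\dots,X_n$ be i.i.d., and let $Y$ be $(\epsilon,\delta)$-DP in them, with $\epsilon\le1$. Suppose $\psi(X_1)$ has mean zero, covariance at most $qI$, and $\mathbb E\|\psi\|^4\le\kappa^4$. Then
$$\Big\|\mathbb E\Big[\sum_i\psi(X_i)\,\Big|\,Y\Big]\Big\|_{L^2}\le2n(\epsilon\sqrt q+\kappa\delta^{1/4}).$$

*Proof.* Let $P$ be the law of $(X_i,Y)$ and $Q$ the product of its marginals. Privacy gives $|P-Q|\le2\epsilon Q+\nu$, where
$$\nu=(P-e^\epsilon Q)_++(e^{-\epsilon}Q-P)_+.$$
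The measure $\nu$ has mass at most $2\delta$ and satisfies $\nu\le P+Q$.

Put $g(Y)=\mathbb E[\psi(X_i)\mid Y]$. The inner product $\langle\psi,g\rangle$ has mean $\|g\|_{L^2}^2$ under $P$ and mean zero under $Q$. Its absolute value has $Q$-mean at most $\sqrt q\,\|g\|_{L^2}$. By Hölder's inequality with exponents $(2,4,4)$, its absolute value has $\nu$-integral at most $2\kappa\delta^{1/4}\|g\|_{L^2}$. Divide by $\|g\|_{L^2}$ and sum over $i$. ∎

Split the columns of a $D\times r$ matrix into $L$ blocks of width $b$. For $1\le l<L$, *move $l$* multiplies blocks $l,l+1$ on the right by a Haar element of $SO(2b)$. *Move $L$* resamples block $L$. Each move acts on densities with respect to $\gamma$ as a conditional expectation $E_l$.

Condition on the rotations in a sequence of moves. By induction, the sequence sends a fixed matrix $w$ to a matrix distributed as
$$wM+G(I-M^\top M)^{1/2},\qquad G\sim\gamma.$$
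Here $M$ is the product of the rotations and, for each move $L$, the projection that deletes block $L$. In particular $\|M\|_{\rm op}\le1$. We write $\|M\|_*$ for its nuclear norm.

**Lemma A.2.** Some fixed sequence, using each move at most $CL^6$ times, satisfies $\mathbb E\exp(t\|M\|_*)\le e$ for $t=D(L+8)$.

*Proof.* Add a move $0$ that acts trivially on block $1$. A *round* applies all even moves or all odd moves, alternately. Each block takes part in exactly one move per round.

Consider a particle that is placed uniformly in the two blocks of each rotation it meets, and is killed by move $L$. The labels of the moves it meets form a simple random walk, reflected at $0$ and stopped at $L$. The expected hitting time is at most $L^2$. So the particle survives an *epoch* of $6L^2$ rounds with probability at most $1/4$.

For weights $\omega\in\mathbb R_+^L$, let $V_\omega(M)=\sum_l\omega_l\|M_l\|_F^2$, where $M_l$ is column block $l$. Let $\Gamma$ be the Gram matrix of the $2b$ columns in blocks $l,l+1$. After rotation by $R$, these blocks contribute
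$$\tfrac12(\omega_l+\omega_{l+1})\operatorname{tr}\Gamma+\tfrac12(\omega_l-\omega_{l+1})\operatorname{tr}\big(\Gamma R\operatorname{diag}(I_b,-I_b)R^\top\big).$$
The last trace has mean zero. Its Lipschitz constant in $R$ is at most $2\|\Gamma\|_F\le2\sqrt{\operatorname{tr}\Gamma}$, because $\Gamma\preceq I$. By Lemma E.1, one round taking $M$ to $M'$ satisfies
$$\mathbb E\,e^{V_\omega(M')}\le e^{V_{\omega'}(M)},\qquad\omega'=\mathsf P\omega+(C/b)\|\omega\|_\infty^2\mathbf 1,$$
where $\mathsf P$ is the particle's substochastic transition matrix for that round.

Iterate backward through an epoch from $\omega=u\mathbf 1$, with $u\le u_0:=cb/L^2$. For small $c$ the weights stay below $2u$ and the error terms total at most $u/4$. The linear part ends at most at $u/4$, so the final weights are at most $u/2$.

Since $\|M\|_F$ never increases, an epoch taking $M$ to $M'$ therefore satisfies, for every $u>0$,
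$$\mathbb E\,e^{u\|M'\|_F^2}\le\exp\big((u-\tfrac12\min\{u,u_0\})\|M\|_F^2\big).$$
We have $t/u_0\le CL^4$ and $\log_2(u_0r)\le2L$. So $CL^4$ epochs reduce the coefficient from $t$ to at most $1/r$, giving $\mathbb E\,e^{t\|M\|_F^2}\le e$. Finally, run two independent copies in succession and use $\|M'M''\|_*\le(\|M'\|_F^2+\|M''\|_F^2)/2$. ∎

**Proposition A.3.** Let $Y$ be $(\epsilon,\delta)$-DP in $n$ records that are independent given $\mathbf W$, with $\delta\le(\epsilon/(dH))^4$. Then
$$I(\mathbf W;Y)\le CL^7qn^2\epsilon^2/b+CT.$$
If $\delta=0$, then also $I(\mathbf W;Y)\le n\epsilon$.

*Proof.* The second claim holds because, by group privacy, any two inputs give output laws with likelihood ratio at most $e^{n\epsilon}$.

For the first claim we may assume that $Y$ has finite range, since mutual information is a supremum over finite quantizations. Then $\Pr(Y=y\mid\mathbf W)$ is smooth and positive for every possible $y$. Let $\rho_h$ be the density, with respect to $\gamma$, of $W^h$ given $\bar Y_h=(Y,W^{-h})$. Independence of the matrices gives $I(\mathbf W;Y)\le\sum_hI(W^h;\bar Y_h)$.

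*Step 1: one move.* We show that, for every $l$,
$$\sum_h\mathbb E\,\mathrm{KL}(\rho_h\,\|\,E_l\rho_h)\le Cqn^2\epsilon^2/b.\tag{2}$$

Let $l<L$ and fix $\mathbf W$. Replacing $W^h$ by $W^hR$ is equivalent to drawing the latent vector $\Delta\xi$ from $N(0,R\Delta^2R^\top)$. The output $Y$ is DP in these latent records, through a kernel that does not depend on $R$. At $R=I$, the score in a skew-symmetric direction $X$ is
$$-\xi^\top\Delta X\Delta^{-1}\xi=-2^{-1/2}\xi_l^\top X_{l,l+1}\xi_{l+1}.$$
Its variance is at most $\|X\|_F^2$.

Concatenate a record's score vectors over the stages, with zero for absent samples. The stages are independent, so the result $\psi$ has covariance at most $qI$. We can take $\kappa=Cd\sqrt H$, and then $\kappa\delta^{1/4}\le C\epsilon\sqrt q$ because $q\ge1/(2H)$.

The gradient of $\log\Pr(Y\mid\mathbf W)$ in all $T$ rotations is $\mathbb E[\sum_i\psi_i\mid Y,\mathbf W]$. By Lemma A.1 its mean square is at most $Cqn^2\epsilon^2$. Applying Lemma E.1 to $R\mapsto\rho_h(wR)$ and integrating over $w$ gives (2).

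For $l=L$, use $(\xi,z)$ as the latent sample. The score in the last block of $W^h$ is $b^{-1/2}\zeta\xi_L^\top$. Apply Lemma A.1 to $\sqrt b$ times this score, and then the Gaussian case of Lemma E.1.

*Step 2: many moves.* For densities $\rho,\rho'$, the chain rule and data processing give
$$\mathrm{KL}(\rho\|E_l\rho')=\mathrm{KL}(\rho\|E_l\rho)+\mathrm{KL}(E_l\rho\|E_l\rho')\le\mathrm{KL}(\rho\|E_l\rho)+\mathrm{KL}(\rho\|\rho').\tag{3}$$
Let $\mathcal P$ be the sequence in Lemma A.2. Iterating (3) and using (2),
$$\sum_h\mathbb E\,\mathrm{KL}(\rho_h\|\mathcal P\rho_h)\le CL^7qn^2\epsilon^2/b.\tag{4}$$

*Step 3: smoothing.* Fix $h$ and drop it from the notation. Put $\alpha=1-4^{-L}$, and let $\mathcal O$ be the channel $W\mapsto\tilde W=\alpha W+\sqrt{1-\alpha^2}\,G$.

Given the $\xi$'s and $\tilde W$, compare each sample (1) with $N(\alpha\tilde W\Delta\xi,\tau^2I)$. The Gaussian relative entropy formula gives
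$$I(W;\bar Y\mid\tilde W)\le n(1-\alpha^2)D/(2\tau^2)\le nD2^{-L}\le1.$$
Also, by data processing under $\mathcal O$,
$$I(\tilde W;\bar Y)\le\mathbb E\,\mathrm{KL}(\rho\|\mathcal P\rho)+\mathbb E\log(\mathcal{OP}\rho)(\tilde W).$$
In view of (4), it remains to bound the last term by a constant.

Write $\alpha M=\sum_i\lambda_iu_iv_i^\top$ in singular value form. Given $M$, the transition density of $\mathcal{OP}$ from $w$ to $\tilde w$, with respect to $\gamma$, is
$$\prod_i(1-\lambda_i^2)^{-D/2}\exp\frac{2\lambda_i\langle wu_i,\tilde wv_i\rangle-\lambda_i^2(\|wu_i\|^2+\|\tilde wv_i\|^2)}{2(1-\lambda_i^2)}.$$
Each exponent is at most $\frac{\lambda_i}{2(1+\lambda_i)}(\|wu_i\|^2+\|\tilde wv_i\|^2)$. The terms in $\tilde w$ total at most
$$8D\|M\|_*+\tfrac r2\big(\|\tilde w\|_{\rm op}^2-16D\big)_+.$$
The second summand does not depend on $M$ or $w$. Its mean at $\tilde w=\tilde W\sim\gamma$ is at most $C$, by Lemma E.2.

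Apply Jensen's inequality to the remaining factor. The average of the posterior over $\bar Y$ is $\gamma$, and the Gaussian integral over $w$ equals $\prod_i(1+\lambda_i)^{D/2}$. Therefore
$$\mathbb E\log(\mathcal{OP}\rho)(\tilde W)\le C+\log\mathbb E\Big[e^{8D\|M\|_*}\prod_i(1-\lambda_i)^{-D/2}\Big].$$
Convexity gives $-\log(1-\alpha x)\le2Lx$ on $[0,1]$. So the bracket is at most $e^{D(L+8)\|M\|_*}$, and Lemma A.2 finishes the proof. ∎

## B Information Lower Bound Proofs

Let $b$ divide $n$. Split the first $n$ episodes into $b$ equal *phases*, and start each episode of phase $j$ in $(j,\bot)$.

For each test stage draw independent uniform signs $\sigma^h\in\{\pm1\}^b$, and write $\boldsymbol\sigma=(\sigma^h)_h$. Dropping $h$, let $U$ be the first $2r$ rows of $W$, and let $A$ consist of the remaining rows $a_1,\dots,a_b$. Split $z=(z',z'')$ in the same way. Put $s=1/200$. In phase $j$, a sample $z$ and a fresh uniform label $y\in\{\pm1\}$ define
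$$\bar x=\Big(z',\ \ \sum_{i\le j}\sigma_iz''_i+sy,\ \ \big(z''_i\mathbf 1\{i>j\}\big)_{i\le b}\Big)\in\mathbb R^{D+1}.\tag{5}$$

An *ideal user* is built from a record. Until graded, she is in state $(j,\bar x/\sqrt d)$ at each test stage where her record has a sample and $\|\bar x\|\le\sqrt d$. We pad contexts with zeros. At other test stages she waits. Each test is graded with probability $p$, and she then wins exactly when her action is $y$. If never graded, she wins.

Run the learner on $n$ ideal users. Let $Y_j$ be the policies posted in phase $j$, and let $Y=(Y_1,\dots,Y_b)$. We use two properties:

- Given $\boldsymbol\sigma$, the output $Y$ is DP in the records.
- The signs with index above $j$ are independent of $\mathbf W$, $Y_{\le j}$ and the earlier signs, taken together.

Let $f_{h,j}(\bar x)\in[-1,1]$ be the mean action at stage $h$ of a user who arrives ungraded and has the vector $\bar x$. The mean is over the policies in $Y_j$ and over her earlier states and actions. Thus $f_{h,j}$ is determined by $Y_j$, $W^{<h}$ and $\sigma^{<h}$.

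Let $\mathrm{adv}_{h,j}$ be the mean of $yf_{h,j}(\bar x)$ over a fresh draw of (5). Call $(h,j)$ *solved* if $\mathbb E\,\mathrm{adv}_{h,j}\ge7/8$.

The next lemma allows us to handle arbitrary nonlinear policies.

**Lemma B.1.** Let $\tau\le\upsilon\le s$ and $F:\mathbb R^r\times\mathbb R\to[-1,1]$. Let $\mathcal G(F)$ be the set of $S$ with $\|S\|\le4\sqrt b$ and
$$\mathbb E\big[yF(\xi,\langle S,\xi\rangle+sy+\upsilon g)\big]\ge1/2,$$
where $\xi$, $y$ and $g\sim N(0,1)$ are independent. Then $\mathcal G(F)$ is covered by $e^{CL^2}$ balls of radius $1/8$.

*Proof.* Fix $\varrho\ge1/8$. Take $n_0$ points of $\mathcal G(F)$, pairwise more than $\varrho$ apart, in a ball of radius $2\varrho$ with center $S_0$. Replacing $F(\xi,t)$ by $F(\xi,t+\langle S_0,\xi\rangle)$ moves the center to zero.

The second argument of $F$ then has second moment at most $6\varrho^2$. Let $F_0=F\mathbf 1\{|t|\le5\varrho\}$. By Chebyshev's inequality, each displayed expectation is at least $1/4$ with $F_0$ in place of $F$.

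Work in $L^2$ of Gaussian measure in $\xi$ and Lebesgue measure in $t$, so that $\|F_0\|^2\le10\varrho$. Let $\varphi_w$ be the $N(0,w^2)$ density. The expectation equals $\langle F_0,\psi_S\rangle$, where
$$\psi_S(\xi,t)=\tfrac12\sum_{y=\pm1}y\,\varphi_\upsilon(t-\langle S,\xi\rangle-sy).$$
With $w^2=2\upsilon^2+\|S-S'\|^2$, Gaussian convolution gives
$$\langle\psi_S,\psi_{S'}\rangle=\tfrac12\big(\varphi_w(0)-\varphi_w(2s)\big)\le\min\{1/w,\ s^2/w^3\}.$$
Apply Cauchy–Schwarz to $F_0$ and the average of the $n_0$ functions $\psi_S$:
$$\frac1{16}\le10\varrho\Big(\frac1{n_0\upsilon}+\frac{s^2}{\varrho^3}\Big)\le\frac{10\varrho}{n_0\tau}+\frac1{32}.$$
Hence $n_0\le320\varrho/\tau$, and that many balls of radius $\varrho$ cover the part of $\mathcal G(F)$ in the larger ball.

Start from a power of two in $[4\sqrt b,8\sqrt b)$ and halve the radius until it is $1/8$. There are $O(L)$ steps, each multiplying the number of balls by $e^{O(L)}$. ∎

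**Proposition B.2.** At most $12\,I(\mathbf W;Y\mid\boldsymbol\sigma)/b$ pairs are solved.

*Proof.* Fix $h$. All information quantities below are also conditioned on $W^{<h}$ and on the signs of the other stages. Drop $h$, and put $\mathcal I=I(W;Y\mid\sigma)$. By the chain rule these quantities sum over $h$ to $I(\mathbf W;Y\mid\boldsymbol\sigma)$. Define
$$\alpha_j=I(W;Y_j\mid Y_{<j},\sigma),\qquad\beta_j=I(a_j;Y\mid U,a_{>j},\sigma).$$
Then $\sum_j\alpha_j=\mathcal I$ and $\sum_j\beta_j\le\mathcal I$. It suffices to prove $2\alpha_j+\beta_j\ge b/4$ for each solved $j$.

*Running phase $j$ with both signs.* Let $\mathcal C=(Y_{<j},\sigma_{<j})$. Given $(W,\mathcal C)$, draw $Y^+$ and $Y^-$ independently from the conditional laws of $Y_j$ with $\sigma_j=+1$ and $\sigma_j=-1$. The sign $\sigma_j$ is uniform and independent of $(W,\mathcal C)$. Conditional independence therefore gives
$$I(W;Y^+,Y^-\mid\mathcal C)\le I(W;Y^+\mid\mathcal C)+I(W;Y^-\mid\mathcal C)=2\alpha_j.$$
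Also $I(a_j;\mathcal C\mid U,a_{>j})\le\beta_j$. For $\mathcal Z=(U,a_{>j},\mathcal C,Y^+,Y^-)$, the chain rule yields
$$I(a_j;\mathcal Z)\le2\alpha_j+\beta_j.\tag{6}$$

*Locating $a_j$.* In the two runs, the middle coordinate of (5) is $\langle S^\pm,\xi\rangle+sy+\tau\sqrt j\,g$, where
$$S^\pm=\Delta\Big(\sum_{i<j}\sigma_ia_i\pm a_j\Big).$$
The other coordinates depend only on $U$, $a_{>j}$, $\xi$ and noise independent of $g$. Average the two mean-action functions over that noise. This gives functions $F^\pm(\xi,t)$ determined by $\mathcal Z$. The two advantages are the expectations in Lemma B.1, with $\upsilon=\tau\sqrt j\le s$.

Since $j$ is solved, Markov's inequality gives $\Pr(\mathrm{adv}_{h,j}<1/2)\le1/4$. So both runs have advantage at least $1/2$ with probability at least $1/2$. Moreover $\Pr(\|S^\pm\|>4\sqrt b)\le1/16$ for each sign. Hence the event
$$E=\big\{\Delta a_j\in\tfrac12\big(\mathcal G(F^+)-\mathcal G(F^-)\big)\big\}$$
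has probability at least $3/8$.

By Lemma B.1, the set in this event is covered by $e^{CL^2}$ balls of radius $1/8$. The first block of $\Delta a_j$ has law $N(0,I_b/(2b))$. Bounding its density by the maximum, each ball has probability at most
$$(b/\pi)^{b/2}(2\pi e/b)^{b/2}8^{-b}\le e^{-b}.$$
So $E$ would have probability at most $e^{CL^2-b}$ if $a_j$ were independent of $\mathcal Z$. Data processing gives
$$I(a_j;\mathcal Z)\ge\tfrac38(b-CL^2)-\log2\ge b/4.$$
Together with (6), this proves the claim. ∎

## C Regret Lower Bound Proof

*Proof of Theorem 3.1.* For (a), let $n$ be the largest multiple of $b$ not exceeding
$$c\,b^{3/2}\sqrt{T/q}\,/(\epsilon L^{7/2}).$$
For (b), use $Tb^2/(24\epsilon)$ instead. In both cases $b\le n\le K$, using $b\ge c_0L^8/2$. Since $T\ge H/5$,
$$n\ge\frac{c\,d^{3/2}H}{\epsilon\sqrt m\,L^5}\ \text{ in (a)},\qquad n\ge\frac{c\,d^2H}{\epsilon L^2}\ \text{ in (b)}.\tag{7}$$
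For small $c$, Proposition A.3 gives $I(\mathbf W;Y\mid\boldsymbol\sigma)\le Tb^2/24$. By Proposition B.2, at least half of the $Tb$ pairs are unsolved.

*The labels are almost linear.* For each stage let
$$v=U(U^\top U)^{-1}A^\top\sigma,\qquad\bar\vartheta=s^{-1}(-v,1,\sigma).$$
Then $v^\top U=\sigma^\top A$, so (1) and (5) give, in every phase,
$$\langle\bar x,\bar\vartheta\rangle=y+(\tau/s)(\sigma^\top\zeta''-v^\top\zeta').$$

By Lemma E.2, except with probability $Ce^{-cb}$, we have $\|W\|_{\rm op}\le3\sqrt D$, $s_{\min}(U)\ge0.3\sqrt r$, $\|\Delta\xi\|\le2$ and $\|\zeta\|\le2\sqrt D$. These imply $\|\bar\vartheta\|\le C\sqrt b$ and $\|z\|\le8\sqrt D$.

Given $\xi$ with $\|\Delta\xi\|\le2$, the sum in (5) is Gaussian with variance at most $5b$. Its absolute value exceeds $\sqrt{10bL}$ with probability at most $2e^{-L}$. Given the parameters, $\langle\bar x,\bar\vartheta\rangle-y$ is centered Gaussian with variance at most $2^{-L}\|\bar\vartheta\|^2$.

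Put $\eta_0=2^{-L/8}$. For small $c_0$ and large $C_0$, a union bound shows that, except with probability $\eta_0$, all stages and all samples satisfy
$$\|\bar\vartheta\|\le\sqrt d/2,\qquad\|\bar x\|\le\sqrt d,\qquad|\langle\bar x,\bar\vartheta\rangle-y|\le\eta_0.\tag{8}$$

*Ideal users lose often.* Whatever the parameters and policies, a user reaches each test stage ungraded with probability at least $1-pqT\ge1/2$. In an unsolved pair, the action differs from $y$ with average probability at least $1/16$. The expected number of ideal users who lose is therefore at least
$$\frac{pq}{2}\cdot\frac nb\cdot\frac{Tb}{2}\cdot\frac1{16}-nT\eta_0\ \ge\ \frac{pmn}{640}-nT\eta_0.$$
The subtracted term accounts for samples with $\|\bar x\|>\sqrt d$.

*Passing to an exact linear MDP.* Given $(\mathbf W,\boldsymbol\sigma)$, set $\vartheta_h=\sqrt d\,\bar\vartheta^h/(1+\eta_0)$. Let $\nu_{h,j}$ draw the ideal user's state, except that a sample violating (8) yields $(j,\bot)$. If some $\bar\vartheta^h$ violates (8), use instead the MDP with no tests and $\vartheta_h=0$.

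Every context that occurs has $1-2\eta_0\le y\langle x,\vartheta_h\rangle\le1$, and $2\eta_0\le\eta$. So the MDP belongs to $\mathfrak G(p,\eta)$.

Generate its users by giving each test a winning action $y'\in\{\pm1\}$ with mean $\langle x,\vartheta_h\rangle$. Then $y'\ne y$ with probability at most $\eta_0$. The real and ideal runs can thus be coupled to agree except with probability $(nT+1)\eta_0\le2^{-L/16}$.

The optimal policy loses with probability at most $\eta_0$ per episode, and each loss costs $\lceil H/2\rceil$. Episodes after the $n$-th have nonnegative regret. Averaging over $(\mathbf W,\boldsymbol\sigma)$ and using $pm\ge d^{-1/2}$,
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{Hn}{2}\Big(\frac{pm}{640}-3\cdot2^{-L/16}\Big)\ge c\,Hpmn.$$
Some choice of $(\mathbf W,\boldsymbol\sigma)$ attains at least this average. Substituting (7) proves both claims. ∎

## D Privacy and Regret Proofs for Algorithm 1

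*Proof of Theorem 3.2.*

*Privacy.* Every update adds a positive semidefinite matrix to $\Lambda$. Hence $\|\Lambda^{-1/2}u_i\|\le1$ and $\|\Lambda^{-1/2}g_i\|\le1$ at every release, for every input.

Replace user $i$ and condition on the releases before her episode, whose law is unchanged. Her contributions under the two inputs are now fixed. Given all releases so far, the contributions of every other user agree.

At most $4\bar m\iota$ matrix releases are affected, each with Frobenius sensitivity at most $2/N$. GOE perturbation is a symmetrized Gaussian mechanism. At most $2\iota$ vector releases are affected, each with sensitivity at most $2$ after multiplication by $\Lambda^{-1/2}$. The total zCDP parameter is at most
$$\frac{8\bar m\iota}{N^2\varsigma_1^2}+\frac{4\iota}{\varsigma_2^2}\le\frac{\epsilon^2}{16\iota}.$$
Lemma 2.1 gives $(\epsilon,\delta)$-DP. The policies are functions of the releases.

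*Noise bounds.* Fix a stage. Let $\Lambda_k$ and $\hat S_k$ be the values used in episode $k$, and let $S_k=\sum_{i<k}g_i$. Except with probability $(HK)^{-2}$, the following hold at all stages and times:
$$\|Z'\|_{\rm op},\|Z''\|_{\rm op}\le\tfrac14,\qquad\|PZ''\Lambda^{1/2}\vartheta\|^2\le\iota\varsigma_1^2\operatorname{rank}(P)\|\vartheta\|_\Lambda^2,$$
$$|x^\top\Lambda_k^{-1}(\hat S_k-S_k)|\le\iota\varsigma_2\quad\text{for each non-novel test }x\text{ read in episode }k.$$
The first bound follows from Lemma E.2. The second follows from Gaussian tails in a basis of the range of $P$, since $Z''$ is independent of $(P,\Lambda)$. For the third, contexts and grading times do not depend on actions. So they and the matrices $\Lambda$ are independent of the $\zeta_J$, and the quantity is conditionally Gaussian with variance at most $\iota\varsigma_2^2$. Assume these bounds from now on.

*Novel tests.* The definition of $P$ gives $\Sigma'\preceq\frac12I+2\Sigma'P\Sigma'$. Also $\Sigma'P\Sigma'\preceq2\Sigma''P\Sigma''+\frac12I$. Hence $\Sigma\preceq4(I+\Sigma''P\Sigma'')$. After $J$ is processed we therefore have
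$$N^{-1}\sum_{i\in J}u_iu_i^\top\preceq4\Lambda.\tag{9}$$

Let $G_k=d^{-2}I+N^{-1}\sum_{i<k}u_iu_i^\top$. Summing (9) over a dyadic decomposition gives $G_k\preceq5\iota\Lambda_k$. Each novel test thus increases $\log\det G_k$ by at least $1/(10\iota N)$. The total increase is at most $d\iota$, so the stage has at most $10d\iota^2N$ novel tests.

*The norm of $\vartheta$.* We show by induction that $\|\vartheta\|_\Lambda^2\le\Theta$. Initially it is at most $1$.

Let $n_J$ count the novel tests in $J$. Applying (9) to the two halves of $J$ gives $\|\Sigma\|_{\rm op}\le8$, which also holds for singletons. Weyl's inequality gives $\operatorname{rank}P\le4\operatorname{tr}\Sigma\le4n_J/N$. Since $|\langle u_i,\vartheta\rangle|\le1$, the update increases $\|\vartheta\|_\Lambda^2$ by
$$\|P\Sigma''\Lambda^{1/2}\vartheta\|^2\le\frac{16n_J}{N}+\frac{8n_J}{N}\,\iota\varsigma_1^2\Theta=\frac{24n_J}{N}.$$
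Each test lies in at most $\iota$ intervals. The increases total at most $240d\iota^3$, which closes the induction.

*Other losses.* Let $M$ count the losses at non-novel tests read at this stage. Let $F$ count those among them where the action was $\operatorname{sign}\langle x,\vartheta\rangle$. At each of the $M$ losses, $g_k^\top\Lambda_k^{-1}\hat S_k\le0$, so
$$\|S_{k+1}\|^2_{\Lambda_{k+1}^{-1}}\le\|S_k\|^2_{\Lambda_k^{-1}}+1+2\iota\varsigma_2.$$
In other episodes this quantity does not increase. Consequently
$$\tfrac12M-\tfrac32F\le\langle S_{K+1},\vartheta\rangle\le\sqrt{\Theta M(1+2\iota\varsigma_2)},$$
and $M\le6F+16\Theta(1+2\iota\varsigma_2)$. The expected sum of $F$ over all stages is at most $\eta K$.

*Summing.* A novel test is graded with probability $p$. A user passes $\bar m$ tests ungraded with probability at most $e^{-\iota}$. Expected regret is at most $H$ times the expected number of losses, so
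$$\mathbb E\,\mathrm{Regret}(K)\le CH\big(pHd\iota^2N+H\Theta\iota\varsigma_2+\eta K+1\big).$$
Substitute the parameters and use $dH^2\le\Phi$. ∎

*Proof of Remark 3.3.* Without privacy, remove all noise and take $N=1$. The proof above gives $\tilde O(d)$ novel tests and $6F+\tilde O(d)$ other losses per stage.

If $\mathcal S_h$ is public, the Kiefer–Wolfowitz theorem gives a law on the closure of its contexts such that $\Lambda=d^{-2}I+d\,\mathbb E[xx^\top]$ has $\|x\|_{\Lambda^{-1}}\le1$ for all of them. Also $\|\vartheta\|_\Lambda^2\le d+1$. Keep this $\Lambda$ fixed. No test is novel, and the bound on $M$ gives regret $\tilde O(dH^2/\epsilon)$. ∎

## E Auxiliary Results

**Lemma E.1** [Gross, 1975; Meckes, 2019, Chapter 5]. For smooth $g>0$,
$$\int g\log\frac{g}{\int g}\le\kappa_0\int\frac{\|\nabla g\|^2}{g}.$$
This holds with $\kappa_0=1/2$ for standard Gaussian measure. It holds with $\kappa_0=C/b$ for Haar measure on $SO(2b)$, $b\ge2$, in the Frobenius metric. Consequently, a mean-zero $u$-Lipschitz function $X$ on $SO(2b)$ satisfies $\mathbb E\,e^{\lambda X}\le e^{C\lambda^2u^2/b}$ for all real $\lambda$.

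**Lemma E.2** [Davidson and Szarek, 2001]. A $u$-Lipschitz function of a standard Gaussian vector exceeds its mean by $ut$ with probability at most $e^{-t^2/2}$. For $n_1\ge n_2$, all singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$.
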